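# Divergence and Conditional Convergence of Two-Phase Iteration in Gaussian-Kernel-Based Adaptive Critic Design

Claude

*Autonomous unpublished manuscript*

Two-phase iteration trains the weights and the hyperparameters of a Gaussian-kernel critic together. Chen, Xie, Xiong, He, and Wu (2015, Theorem 2) state that it converges whenever the system is stable, the reward is bounded, and the learning rates vanish with divergent sums. **That theorem is false, so no proof at full strength exists.** We give a counterexample with one state, one action, and one sample, valid for every discount factor in $(0,1)$ and all admissible learning rates in $(0,1]$. Divergence can occur even when the extra inequality used in the published proof holds at every step. We then give a short, self-contained proof of a weaker theorem: almost sure convergence under additional regularity, mixing, learning-rate, and joint contraction assumptions. The contraction assumption excludes the original Moore–Penrose update with a freely fitted kernel amplitude. It holds, under explicit bounds, for a variant that stores sample values.

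## 1. Introduction

Reinforcement learning in continuous spaces requires an approximation of the value function, called the critic. A Gaussian-kernel critic has two groups of unknowns, the weights and the kernel hyperparameters. Chen et al. [1] proposed updating the former by temporal differences and the latter by evidence maximization. Their main theorem asserts that the coupled iteration converges. We know of no other proof of it and of no published correction.

Function approximation is known to destabilize value learning. Baird [2] gave a classical off-policy example, and Fairbank and Alonso [3] gave examples for several adaptive critic methods. Our counterexample has a different cause. Its value function is exactly representable, there is only one policy, and the critic converges for every fixed kernel. The instability comes from learning the kernel amplitude.

On the positive side, Gordon [4] and Szepesvári and Smart [5] obtained convergence with averaging and interpolating approximators. Di Castro and Mannor [6] studied adaptive bases. Chandak et al. [7] treated coupled contractions in arbitrary norms with Markov noise on two time scales. Our convergence theorem belongs to this family, but imposes no relation between the two learning rates.

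Its proof combines known devices. Subtracting averaged noise and rescaling by the size of past iterates appear in Tsitsiklis [8]. Noise averaging is developed further in [9, 10]. The decomposition of dependent noise follows McLeish [11], and the logarithmic condition on the learning rate is classical [12]. We prove the forms we need.

Section 2 states the claim of [1]. Section 3 refutes it and proves the conditional theorem. Section 4 gives further counterexamples and the convergent variant.

## 2. Description of the Problem

### 2.1. Gaussian-Kernel-Based Critic

Let $x=(s,u)\in\mathbb R^d$ be a state-action pair, and let $x^1,\dots,x^L$ be fixed samples. The hyperparameters are $\theta=(w_1,\dots,w_d,v,\nu)$, with $w_j>0$, amplitude $v>0$, and noise variance $\nu\ge0$. The last two are called $v_1$ and $v_0$ in [1]. Put

$$k_\theta(x,x')=v\exp\Big[-\sum_j\frac{(x_j-x'_j)^2}{2w_j}\Big],\qquad K_\theta=\big[k_\theta(x^i,x^j)\big]+\nu I .$$

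Write $k_\theta(x)$ for the row with entries $k_\theta(x,x^i)$. The critic with weights $\alpha\in\mathbb R^L$ is $Q(x)=k_\theta(x)\alpha$.

Up to a constant, the log-evidence of sample values $y$ is $-\frac12y^TK_\theta^{-1}y-\frac12\log\det K_\theta$. In terms of $\alpha=K_\theta^{-1}y$, its stationarity equations are

$$\alpha^T\frac{\partial K_\theta}{\partial\theta_i}\alpha=\operatorname{tr}\Big[K_\theta^{-1}\frac{\partial K_\theta}{\partial\theta_i}\Big]\quad\text{for all }i. \tag{1}$$

In [1], $\theta=f(\alpha)$ denotes a continuously differentiable solution of (1) for $\alpha\ne0$. Our counterexamples to the claim exhibit $f$ explicitly wherever the iteration uses it.

### 2.2. The Convergence Claim

Let $\beta\in(0,1)$ be the discount factor and $Z_n=(x_n,r_n,s'_n)$ the observed transition. Counting both phases as one step, iteration (12) of [1] is

$$\begin{aligned}
\theta_{n+1}&=\theta_n+\eta^1_n\big(f(\alpha_n)-\theta_n\big),\\
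\alpha_{n+1}&=\alpha_n+\eta^2_nH(\alpha_n,\theta_n,Z_n),
\end{aligned}\tag{2}$$

where

$$H(\alpha,\theta,(x,r,s'))=k^{\aleph}_\theta(x)\Big[r+\beta\max_u k_\theta((s',u))\alpha-k_\theta(x)\alpha\Big]. \tag{3}$$

Here $k^\aleph_\theta(x)$ is a column with $k_\theta(x)k^\aleph_\theta(x)=1$, such as the Moore–Penrose inverse. Throughout, learning rates are deterministic and lie in $(0,1]$. We call them *admissible* if $\eta^k_n\to0$ and $\sum_n\eta^k_n=\infty$ for $k=1,2$.

**Claim** ([1, Theorem 2]). *If the system is bounded-input bounded-output (BIBO) stable, the reward is bounded, and the rates are admissible, then (2)–(3) converges.*

The published argument also presupposes an equilibrium $(\alpha^*,f(\alpha^*))$ and uses its inequality (36), which reads

$$\eta^2_n|\Delta_nB_n|<\eta^1_n|\theta_n-f(\alpha_n)|^2+\eta^2_n(1-\beta)\Delta_n^2. \tag{4}$$

Here $\Delta_n=k_{\theta_n}(x^*)(\alpha_n-\alpha^*)$ for a certain state-action pair $x^*$, and $B_n$ is the expected value of the bracket in (3) at $\alpha^*,\theta_n,x^*$. Our first example has only one pair, so $x^*$ is determined.

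## 3. Divergence and Convergence of Two-Phase Value Iteration

Both theorems rest on the following fact about averages.

**Proposition 1.** *Let $t_n\in[0,1]$ and $\sum t_n=\infty$. If real sequences satisfy $\xi_{n+1}\le(1-t_n)\xi_n+t_ng_n$, then $\limsup\xi_n\le\limsup g_n$. If equality holds in the recursion, then also $\liminf\xi_n\ge\liminf g_n$.*

*Proof.* If $g_n\le g$ for $n\ge m$, then
$$\xi_n-g\le(\xi_m-g)\prod_{k=m}^{n-1}(1-t_k)\to0.$$
For the second assertion, change signs. □

### 3.1. A Counterexample

Take a system with one state, one action, and constant reward $1-\beta$. It is BIBO stable, and its true value is $1$. Let its only state-action pair be the only sample.

Then $K_\theta=v+\nu$, and (1) says exactly that $v+\nu=\alpha^{-2}$. A smooth solution on $\alpha\neq0$ is
$$f(\alpha)=(1,\dots,1,\alpha^{-2},0).$$
It maximizes the evidence globally for the corresponding value $y=1/\alpha$.

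Start from $\alpha_0>0$ and $\theta_0=(1,\dots,1,v_0,0)$ with $v_0>0$. From now on, subscripts on $v$ denote time. The only pseudoinverse is $1/v$. With $a_n=\eta^1_n$ and $b_n=(1-\beta)\eta^2_n$, the iteration becomes

$$v_{n+1}=(1-a_n)v_n+\frac{a_n}{\alpha_n^2},\qquad
\alpha_{n+1}=(1-b_n)\alpha_n+\frac{b_n}{v_n}. \tag{5}$$

Both variables stay positive. The unique equilibrium is $(\alpha,v)=(1,1)$, where the estimate $Q=v\alpha$ is exact.

**Theorem 2.** *For every $\beta\in(0,1)$ and all admissible rates, iteration (5) has the following properties.*

(i) *If $\alpha_0<1<v_0$, then $\alpha_n\to0$ and $v_n\to\infty$. In particular, the Claim is false.*

(ii) *For these initial values, the estimates $Q_n=v_n\alpha_n$ are unbounded.*

(iii) *For each $v_0>0$, at most one $\alpha_0>0$ gives a convergent sequence $(\alpha_n,v_n)$.*

(iv) *If $\eta^1_n=(1-\beta)\eta^2_n$, the divergent sequence starting from $(\alpha_0,v_0)=(1/4,8)$ satisfies (4) at every step.*

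*Proof.* (i) Let $\rho=\max\{\alpha_0,1/v_0\}<1$. By (5), the inequalities $\alpha_n\le\rho$ and $v_n\ge1/\rho$ persist. Put $A=\limsup\alpha_n\le\rho$. Two applications of Proposition 1 give

$$A\le\frac1{\liminf v_n}\le A^2 .$$

Hence $A=0$ and $v_n\to\infty$.

(ii) Suppose $Q_n\le C$ for all $n$. Since $\alpha_{n+1}\ge\beta\alpha_n$, we have $\alpha_nv_{n+1}\le C/\beta$. For large $n$, therefore,

$$\frac1{v_n}-\frac1{v_{n+1}}=\frac{a_n(1-\alpha_nQ_n)}{Q_n\,\alpha_nv_{n+1}}\ge\frac{\beta a_n}{2C^2}.$$

Summation contradicts $\sum a_n=\infty$.

(iii) By Proposition 1, a finite limit satisfies $v=\alpha^{-2}$ and $\alpha=1/v$, so it is $(1,1)$. Suppose two sequences converge, with $\alpha_0>\alpha'_0$ and $v_0=v'_0$. The differences $d_n=\alpha_n-\alpha'_n$ and $e_n=v'_n-v_n$ obey

$$d_{n+1}=(1-b_n)d_n+b_n\frac{1}{v_nv'_n}e_n,\qquad
e_{n+1}=(1-a_n)e_n+a_n\frac{\alpha_n+\alpha'_n}{(\alpha_n\alpha'_n)^2}d_n .$$

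They are positive for $n\ge1$. The two fractions tend to $1$ and $2$, so they eventually exceed $3/4$ and $4/3$. From then on $\min\{d_n,\frac34e_n\}$ is nondecreasing, although it must tend to zero.

(iv) Here $a_n=b_n$. Put $U=\alpha^2v$. Initially $Q\ge2$ and $U\le\frac12$, and these bounds imply $\alpha=U/Q\le\frac14$ and $v\ge8$. They persist, because a step of size $a$ gives

$$\begin{aligned}
U^+&=(1-a+a/Q)^2\big((1-a)U+a\big)\le\tfrac12(1-a/2)^2(1+a)\le\tfrac12,\\
Q^+&=(1-a)^2Q+a(1-a)(1+1/\alpha)+a^2/U\ge2 .
\end{aligned}$$

Since $\Delta=v(\alpha-1)$ and $B=(1-\beta)(1-v)$, inequality (4) reduces to
$$v(1-\alpha)(v\alpha-1)<(\alpha^{-2}-v)^2.$$
The left side is less than $v^2\alpha\le\alpha^{-3}/4$. The right side is at least $\alpha^{-4}/4$. □

*Remark 3.* Equation (15) of [1] treats $\theta-f(\alpha)$ as unchanged during the second phase. That phase changes $\alpha$, so a term $f(\alpha_n)-f(\alpha_{n+1})$, of first order in $\eta^2_n$, is missing. The argument also infers bounded iterates from boundedness of the true value function, which does not follow. By (iv), adding (4) and the existence of an equilibrium to the hypotheses does not repair the Claim. By (i), starting close to the equilibrium does not repair it either.

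### 3.2. A Conditional Convergence Theorem

We first treat the noise. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

**Proposition 4.** *Let $b_n\in(0,1]$ be deterministic, with $\sum b_n=\infty$ and $b_n\log n\to0$. Let $(\mathcal F_n)$ be a filtration, and let $\zeta_n$ be uniformly bounded $\mathcal F_{n+1}$-measurable vectors in $\mathbb R^L$ with*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\big\|E(\zeta_n\mid\mathcal F_{n-m})\big\|=0\quad\text{a.s.}$$

*Then the averages $W_0=0$, $W_{n+1}=(1-b_n)W_n+b_n\zeta_n$ tend to zero almost surely.*

*Proof.* Work with one coordinate. Suppose first that $|\zeta_n|\le1$ and $E(\zeta_n\mid\mathcal F_n)=0$. Fix $\varepsilon>0$, and put
$$S_{m,n}=\sum_{k=m}^{n-1}b_k(\zeta_k-\varepsilon),\qquad t_m=\frac{2\varepsilon}{\sup_{k\ge m}b_k}.$$
For $k\ge m$, convexity gives
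$$E(e^{t_mb_k\zeta_k}\mid\mathcal F_k)\le\cosh(t_mb_k)\le e^{t_m^2b_k^2/2}\le e^{t_mb_k\varepsilon}.$$
Thus $(e^{t_mS_{m,n}})_{n\ge m}$ is a supermartingale, and $P(\sup_nS_{m,n}>\varepsilon)\le e^{-t_m\varepsilon}$. These bounds are summable because $t_m/\log m\to\infty$. By Borel–Cantelli, almost surely there is $N$ such that $S_{m,n}\le\varepsilon$ whenever $n\ge m\ge N$.

For $n>N$, put $\omega_k=\prod_{j=k+1}^{n-1}(1-b_j)$. Then $\omega_{n-1}=1$ and $\omega_k-\omega_{k-1}=b_k\omega_k\ge0$. Summation by parts gives

$$\sum_{k=N}^{n-1}\omega_kb_k(\zeta_k-\varepsilon)=\omega_{N-1}S_{N,n}+\sum_{k=N}^{n-1}(\omega_k-\omega_{k-1})S_{k,n}\le\varepsilon .$$

Hence $W_n\le\omega_{N-1}W_N+2\varepsilon$, and $\omega_{N-1}\to0$ as $n\to\infty$. Letting $\varepsilon\downarrow0$ along a sequence and repeating with $-\zeta_n$ gives $W_n\to0$.

In general, set $\mathcal F_k=\mathcal F_0$ for $k<0$, and write

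$$\zeta_n=E(\zeta_n\mid\mathcal F_{n-m})+\sum_{j=0}^m\big[E(\zeta_n\mid\mathcal F_{n+1-j})-E(\zeta_n\mid\mathcal F_{n-j})\big].$$

For each $j$, the bracket is a bounded martingale difference for a shifted filtration, so its averages tend to zero. Linearity and Proposition 1 give $\limsup_n|W_n|\le\limsup_n|E(\zeta_n\mid\mathcal F_{n-m})|$. Let $m\to\infty$. □

In the next theorem, $H$ and $f$ are any measurable maps, and the $Z_n$ take values in a Borel subset of a Euclidean space. Let $\mathcal F_n=\sigma(Z_0,\dots,Z_{n-1})$. Fix any norms $\|\cdot\|$ on weights and $|\cdot|$ on hyperparameters.

**Theorem 5.** *Assume the following conditions.*

(A) *The map $f$ sends $\mathbb R^L$ into a compact convex set $\Theta$. For some constant $C$, all $z,\alpha,\alpha'$, and all $\theta,\theta'\in\Theta$,*
$$\begin{aligned}
\|H(\alpha,\theta,z)\|&\le C(1+\|\alpha\|),\\
\|H(\alpha,\theta,z)-H(\alpha',\theta',z)\|&\le C\|\alpha-\alpha'\|+C(1+\|\alpha\|)|\theta-\theta'|.
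\end{aligned}$$

(B) *There are a probability law $\pi$ and numbers $\varepsilon_m\to0$ such that, for $n\ge m$, the conditional law of $Z_n$ given $\mathcal F_{n-m}$ is almost surely within $\varepsilon_m$ of $\pi$ in total variation.*

(C) *The rates are admissible, and $\eta^2_n\log n\to0$.*

(D) *With $h(\alpha,\theta)=\int H(\alpha,\theta,z)\,\pi(dz)$, there are $\alpha^*\in\mathbb R^L$, $\theta^*\in\Theta$, $\tau>0$, and $\kappa\in[0,1)$ such that, on $\mathbb R^L\times\Theta$,*
$$\begin{aligned}
\|\alpha+\tau h(\alpha,\theta)-\alpha^*\|&\le\kappa\max\{\|\alpha-\alpha^*\|,|\theta-\theta^*|\},\\
|f(\alpha)-\theta^*|&\le\|\alpha-\alpha^*\|.
\end{aligned}$$

*Then, from every initial point in $\mathbb R^L\times\Theta$, iteration (2) converges almost surely to $(\alpha^*,\theta^*)$.*

*Proof.* By convexity, $\theta_n\in\Theta$. Put $a_n=\eta^1_n$ and $b_n=\eta^2_n/\tau$, and start at an index from which $b_n\le1$. Below, $C$ denotes varying deterministic constants. Define

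$$G_n=1+\max_{k\le n}\|\alpha_k-\alpha^*\|,\qquad
\zeta_n=\frac{\tau\,[H(\alpha_n,\theta_n,Z_n)-h(\alpha_n,\theta_n)]}{G_n}.$$

By (A), the $\zeta_n$ are uniformly bounded, and
$$0\le G_{n+1}-G_n\le\|\alpha_{n+1}-\alpha_n\|\le Cb_nG_n,\qquad|\theta_{n+1}-\theta_n|\le Ca_n.$$

Consequently, replacing $(\alpha_n,\theta_n,G_n)$ in $\zeta_n$ by its value at time $n-m$ changes $\zeta_n$ by at most $C\sum_{k=n-m}^{n-1}(a_k+b_k)$. This tends to zero for fixed $m$. After the replacement, (B) bounds the conditional mean given $\mathcal F_{n-m}$ by $C\varepsilon_m$. Proposition 4 therefore applies, and the averages $W_n$ of $\zeta_n$ tend to zero almost surely. Fix a sample path on which they do.

Put $Y_n=\alpha_n-\alpha^*-G_nW_n$. The noise cancels in its recursion:

$$Y_{n+1}=(1-b_n)Y_n+b_n\big[\alpha_n+\tau h(\alpha_n,\theta_n)-\alpha^*\big]-(G_{n+1}-G_n)W_{n+1}.$$

By (D),

$$\|Y_{n+1}\|\le(1-b_n)\|Y_n\|+b_n\Big[\kappa\max\{\|\alpha_n-\alpha^*\|,|\theta_n-\theta^*|\}+CG_n\|W_{n+1}\|\Big]. \tag{6}$$

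Suppose $G_n\to\infty$. Divide (6) by $G_{n+1}\ge G_n$. Since $\Theta$ is bounded,
$$\frac{\|Y_{n+1}\|}{G_{n+1}}\le(1-b_n)\frac{\|Y_n\|}{G_n}+b_n\big(\kappa+o(1)\big).$$
Proposition 1 and $W_n\to0$ give $\limsup\|\alpha_n-\alpha^*\|/G_n\le\kappa<1$. But along the times when a new maximum is reached, this ratio is $1-1/G_n\to1$. So $G_n$ is bounded.

It follows that $A=\limsup\|\alpha_n-\alpha^*\|$ is finite and equals $\limsup\|Y_n\|$. Proposition 1 applied to the first line of (2), with (D), gives $\limsup|\theta_n-\theta^*|\le A$. Applied to (6), it then gives $A\le\kappa A$. Thus $A=0$, and both errors tend to zero. □

*Remark 6.* Condition (B) covers independent identically distributed transitions and uniformly ergodic Markov chains. Condition (C) covers rates of order $n^{-p}$ for all $0<p\le1$, including the slowly decreasing rates in the simulations of [1]. For (3) with the Moore–Penrose inverse, the bounds on $H$ in (A) hold if rewards are bounded, the state-action set is compact, and $\Theta\subset\{w_j>0,\ v>0\}$.

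*Remark 7.* Condition (D) is a real restriction. Let $D_c\theta=(w,cv,c\nu)$. If $(\alpha,\theta)$ solves (1), so does $(t\alpha,D_{t^{-2}}\theta)$. Say that the amplitude is *freely fitted* if $f$ follows this scaling near the equilibrium, that is, if $f(t\alpha^*)=D_{t^{-2}}\theta^*$ for $t$ near $1$. In this case (D) cannot hold for (3) with the Moore–Penrose inverse.

Indeed, put $M=|(0,v^*,\nu^*)|>0$. Letting $t\to1$ in the second inequality of (D) gives $2M\le\|\alpha^*\|$. The first inequality forces $h(\alpha^*,\theta^*)=0$, and so
$$h(\alpha^*/c,D_c\theta^*)=h(\alpha^*,\theta^*)/c=0.$$
Applying the first inequality at this point and letting $c\to1$ gives $\|\alpha^*\|\le\kappa M$, a contradiction. Section 4.3 removes this obstruction by changing the stored variable.

## 4. Examples and Discussion

### 4.1. Divergence with Uniquely Determined Hyperparameters

With one sample, (1) has several solutions. The following example shows that divergence does not depend on choosing among them.

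Take states in $\mathbb R^2$ and a single action, omitted from $x$. Every state moves to the origin, the system starts there, and the reward is $2(1-\beta)$. Use the four samples $(\pm\frac12,\pm\frac12)$ and the Moore–Penrose inverse.

With $\rho_j=e^{-1/(2w_j)}$, the matrix $K_\theta$ has the fixed orthonormal eigenvectors $\frac12(1,\pm1)\otimes(1,\pm1)$ and the eigenvalues

$$\lambda_{\pm\pm}=v(1\pm\rho_1)(1\pm\rho_2)+\nu .$$

Its entries $v+\nu$, $v\rho_1$, $v\rho_2$, and $v\rho_1\rho_2$ determine $\theta$ smoothly. Thus $\theta\mapsto\lambda$ is injective with invertible Jacobian. If $\hat\alpha_j$ are the coordinates of $\alpha$ in the eigenbasis, (1) is equivalent to $\lambda_j=\hat\alpha_j^{-2}$ for all $j$. So $f(\alpha)$ is unique wherever it exists. It maximizes the evidence globally for $y=K_{f(\alpha)}\alpha$, because $\lambda_j=\hat y_j^2$.

Take
$$(\hat\alpha_{++},\hat\alpha_{+-},\hat\alpha_{-+},\hat\alpha_{--})=(z,2^{-1/2},2^{-1/2},1),\qquad 0<z<\tfrac12,$$
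and put $q=z^{-2}$. Substitution shows that $f(\alpha)$ is given by

$$\rho_1=\rho_2=\frac{q-3}{q-1},\qquad v=\frac{(q-1)^2}{4(q-3)}\ge\frac q4,\qquad\nu=\frac{q-4}{q-3}>0. \tag{7}$$

At the origin, $k_\theta(0)=vg\,(1,1,1,1)$ with $g=(\rho_1\rho_2)^{1/4}$. The weight update therefore changes only $z$:

$$z_{n+1}=(1-b_n)z_n+\frac{b_n}{v_ng_n},\qquad b_n=(1-\beta)\eta^2_n. \tag{8}$$

An equilibrium exists, since its equation $(q-1)^3=16q(q-3)$ has a root $q>5$.

Now start in the region $0<z\le\frac1{16}$, $v\ge32$, $w_1,w_2\ge1$. There $g\ge e^{-1/4}>\frac12$ and $q\ge256$, so (7) and (8) show that the region is invariant. For $A=\limsup z_n$, Proposition 1 gives

$$A\le\frac2{\liminf v_n}\le8A^2\le\frac A2 .$$

Hence $z_n\to0$ and $v_n\to\infty$ for all admissible rates.

### 4.2. The Necessity of an Extra Learning-Rate Condition

In Theorem 5, the condition $\eta^2_n=o(1/\log n)$ cannot be relaxed to $O(1/\log n)$. Take the one-sample system with $\Theta$ a single point at which $v=1$. Let the rewards be independent and equal to $\pm(1-\beta)$ with equal probabilities. Conditions (A), (B), and (D) hold with $\alpha^*=0$, $\tau=1/(1-\beta)$, and $\kappa=0$. Let $\eta^2_n=\delta/\log(n+3)$ with $0<\delta\le1$.

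Choose $\lfloor2^j/j\rfloor$ disjoint blocks of length $j$ in each interval $[2^j,2^{j+1})$. Since $\sum_j\lfloor2^j/j\rfloor2^{-j}=\infty$, the second Borel–Cantelli lemma gives, almost surely, infinitely many blocks containing only positive rewards. The sum of the rates over a block is bounded below by a positive constant. Each such block therefore multiplies $|1-\alpha_n|$ by at most a fixed factor smaller than $1$.

A finite limit of $\alpha_n$ would have to be $1$. By symmetry it would also have to be $-1$. So almost surely the iteration does not converge.

### 4.3. Storing Sample Values Instead of Weights

Represent the critic as $Q(x)=\phi_\theta(x)y$, where $\phi_\theta(x)$ is a row depending continuously on $x$, and let the action set be compact. Two choices are the Gaussian-process weights $k_\theta(x)K_\theta^{-1}$ and the normalized weights $k_\theta(x)/\|k_\theta(x)\|_1$. Neither changes under $D_c$.

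Let $i(x)$ be the index of the sample nearest to $x$, with ties resolved by the smallest index. In the spirit of [4, 5], use (2) with $y$ in place of $\alpha$ and

$$H(y,\theta,(x,r,s'))=\mathbf e_{i(x)}\Big[r+\beta\max_u\phi_\theta((s',u))y-y_{i(x)}\Big], \tag{9}$$

where $\mathbf e_i$ is the $i$th coordinate vector.

**Corollary 8.** *Assume (B), (C), $|r|\le R$, and $p_i=\pi\{i(x)=i\}>0$ for every $i$. Let $f$ map $\mathbb R^L$ into a compact convex set $\Theta$. Suppose that, for all arguments,*

$$\|\phi_\theta(x)\|_1\le\Gamma,\qquad\|\phi_\theta(x)-\phi_{\theta'}(x)\|_1\le\sigma|\theta-\theta'|,\qquad|f(y)-f(y')|\le\ell\|y-y'\|_\infty,$$

*where $\ell>0$, $\gamma=\beta\Gamma<1$, and $\beta\sigma\ell R<(1-\gamma)^2$. Define*

$$F_\theta(y)_i=E_\pi\big[r+\beta\max_u\phi_\theta((s',u))y\ \big|\ i(x)=i\big].$$

*Then the equations $y=F_\theta(y)$, $\theta=f(y)$ have a unique solution. Iteration (2), (9) converges to it almost surely from every initial point in $\mathbb R^L\times\Theta$.*

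*Proof.* We have $\|F_\theta(y)\|_\infty\le R+\gamma\|y\|_\infty$. Thus every $F_\theta$ preserves the ball $\|y\|_\infty\le R/(1-\gamma)$, and every solution lies in that ball. Put $\gamma'=\gamma+\beta\sigma\ell R/(1-\gamma)<1$. For $y'$ in the ball and any $y$,

$$\|F_\theta(y)-F_{\theta'}(y')\|_\infty\le\gamma'\max\{\|y-y'\|_\infty,\ |\theta-\theta'|/\ell\}. \tag{10}$$

So $y\mapsto F_{f(y)}(y)$ is a contraction of the ball and has a unique fixed point $y^*$. Put $\theta^*=f(y^*)$.

Since $y_i+h_i(y,\theta)=(1-p_i)y_i+p_iF_\theta(y)_i$, inequality (10) gives (D) for the norms $\|\cdot\|_\infty$ and $|\cdot|/\ell$, with $\tau=1$ and $\kappa=1-(1-\gamma')\min_ip_i$. Condition (A) follows from (9) and the assumed bounds. Apply Theorem 5. □

For normalized weights $\Gamma=1$, so every discount factor is allowed when $\sigma\ell R$ is small enough. In the system of Theorem 2, $\phi_\theta=1$ and $\sigma=0$. Let $f$ return the evidence maximizer $v=y^2$, clipped to $[\frac12,2]$. Under (C), the modified iteration then converges to the correct point $(y,v)=(1,1)$ for every $\beta\in(0,1)$ and every start in $\mathbb R\times[\frac12,2]$.

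## 5. Conclusions and Future Work

The convergence theorem of [1] fails for a deterministic system with one state. It also fails when the evidence equations determine all hyperparameters uniquely. These results concern the asymptotic claim and do not dispute the finite simulations reported in [1].

Theorem 5 is a conditional replacement and is weaker than the original claim. Corollary 8 verifies its contraction condition for a modified critic, assuming a Lipschitz hyperparameter map and a bound on the coupling. It remains to identify broad classes of sample sets for which constrained evidence maximization meets these assumptions, and to treat exploration policies that depend on the critic.
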